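\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}

\begin{document}
\title{The sample cost of probabilistically accurate models\\ in finite-sum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the number of component evaluations needed to supply an optimization method with random models that are accurate with a fixed probability, conditioned on the past. The models may come from any procedure, with any bias and memory, that works from component evaluations alone and meets this condition for every sequence of requests. For an average of $N$ smooth functions, fixed algorithm parameters and small $\epsilon$, the line search of Cartis and Scheinberg then needs $\Omega(N^{2/3}\epsilon^{-2})$ evaluations to reach an $\epsilon$-stationary point. Their cubic regularization method needs $\Omega(N^{4/5}\epsilon^{-3/2})$. Both bounds hold in one dimension. Without the condition, the optimal exponents of $N$ are $1/2$ and $3/4$.

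In high dimension, and with cost measured in the worst case over admissible models, we obtain the same bounds for every randomized algorithm that uses exact function values and probabilistically fully linear or fully quadratic models. In this sense both exponents are attained, the second in dimension at most $\exp(N^{2/5})$. Finally, if the model-building procedure may also use exact values of the objective, one extra value per iteration reduces the line search to $O(N+\sqrt{N\log N}\,\epsilon^{-2})$ component gradients.
\end{abstract}

\section{Introduction}

We study the finite-sum problem
\[
\min_{x\in\RR^n} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i,
\]
in which every component has a Lipschitz continuous derivative of order $q\in\{1,2\}$. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

Cartis and Scheinberg \cite{CS}, building on \cite{BSV}, analyzed a line search ($q=1$) and adaptive regularization with cubics, or ARC ($q=2$), under a single hypothesis on the random models $M_k$:
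\begin{equation}\label{cond}
\Pr\big(M_k\text{ is sufficiently accurate}\mid M_0,\dots,M_{k-1}\big)\ge p .
\end{equation}
For $p>1/2$ and exact function values, they proved that the expected number of iterations is $O(\epsilon^{-(q+1)/q})$. Condition \eqref{cond} has since become the standard assumption for adaptive stochastic methods \cite{GRVZ,BCMS,PS,JSX1,SX1,SX2}. Section 5.1 of \cite{CS} leaves two matters open for finite sums: the total number of gradient samples, and the construction of models for ARC.

Upper bounds on the number of samples were later obtained for models built from fresh minibatches \cite{JSX2,SX1}. The first-order bounds essentially match the lower bound $\epsilon^{-4}$ of \cite{ACD}, but that lower bound does not assume smooth samples. With smooth components one can do much better by reusing information. Snapshot estimators give $N^{2/3}\epsilon^{-2}$ for $q=1$ \cite{Reddi,AZH} and, up to logarithms, $N^{4/5}\epsilon^{-3/2}$ for $q=2$ \cite{ZXG}. Recursive estimators improve the exponents of $N$ to $1/2$ and $3/4$ \cite{SPIDER,Shen}, and these are now known to be optimal \cite{PTJ,Wu}. Since \eqref{cond} restricts neither the bias nor the variance nor the memory of an estimator, one might expect some construction to bring the optimal rates into the framework of \cite{CS}.

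We show that no construction from component evaluations alone can do so, if it is to satisfy \eqref{cond} for every sequence of requests. The table gives the orders for small $\epsilon$, with logarithms omitted in the middle column.
\begin{center}
\begin{tabular}{lcc}
\hline
 & unrestricted methods & lower bound under \eqref{cond}\\
\hline
$q=1$ & $N^{1/2}\epsilon^{-2}$ & $N^{2/3}\epsilon^{-2}$\\
$q=2$ & $N^{3/4}\epsilon^{-3/2}$ & $N^{4/5}\epsilon^{-3/2}$\\
$q=1$, bounded variance, $N$ large & $\epsilon^{-3}$ & $\epsilon^{-4}$\\
\hline
\end{tabular}
\end{center}
To our knowledge, no earlier lower bound separates methods that satisfy \eqref{cond} from unrestricted ones. Our results are as follows.
\begin{itemize}
\item For the two algorithms of \cite{CS} with fixed parameters, the bounds hold for the number of samples actually drawn, on one-dimensional examples. For the line search we also treat convex and strongly convex objectives, with components that need not be convex.
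\item In high dimension, the bounds hold for every randomized algorithm that requests fully linear or fully quadratic models, and for every $p>0$. Here the cost is taken in the worst case over the models that \eqref{cond} permits.
\item The bound $N^{2/3}\epsilon^{-2}$ is attained by the line search of \cite{CS}. The bound $N^{4/5}\epsilon^{-3/2}$ is attained by cubic regularization with a fixed parameter when $\log n\le N^{2/5}$.
\item If the models may be checked against one additional exact function value per iteration, the line search satisfies \eqref{cond} with $O(N+\sqrt{N\log N}\,\epsilon^{-2})$ component gradients.
\end{itemize}

The exponents have a simple explanation. Over $m$ steps of length $\epsilon^{1/q}$, a component gradient can depart from its Taylor prediction by about $m^q\epsilon$. Estimating the average departure to accuracy $\epsilon$ takes about $m^{2q}$ samples, and a recursive estimator pays this once for all $m$ steps. Under \eqref{cond}, however, being wrong on nearly all of these steps must have probability $e^{-\Omega(m)}$. That level of confidence costs $\min\{N,m^{2q+1}\}$ samples. The choice $m=N^{1/(2q+1)}$ gives $N^{2q/(2q+1)}$ samples per step.

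Section \ref{sec:gen} defines model generators and proves the inequality behind all our lower bounds. Section \ref{sec:cs} applies it to the algorithms of \cite{CS}, and Section \ref{sec:all} to arbitrary algorithms. Section \ref{sec:upper} contains the upper bounds.

\section{A general scheme for generating random models}\label{sec:gen}

\subsection{Problems and generators}

Fix $q\in\{1,2\}$, $L>0$, $V\in(0,\infty]$ and an even integer $N$. A \emph{problem} is a list of functions $f_1,\dots,f_N$ on $\RR^n$ whose $q$th derivatives are $L$-Lipschitz, whose average $f$ is bounded below, and which satisfy
\[
\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2\le V^2\quad\text{for all }x.
\]
A \emph{sample} returns the value and the derivatives of one component at one point. A \emph{model} is a vector $g$ if $q=1$, and a pair $(g,B)$ with $B$ symmetric if $q=2$. A \emph{request} specifies a point and a condition under which a model counts as accurate there. The conditions are given in Sections \ref{sec:cs} and \ref{sec:all}.

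\begin{definition}[valid generator]\label{def:gen}
A \emph{generator} is a randomized procedure that receives requests one at a time. After request $k$ it draws finitely many samples, at indices and points that it chooses adaptively, and returns a model $M_k$. It has unlimited memory and may know all parameters. For $p\in(0,1)$, it is \emph{$p$-valid} if \eqref{cond} holds almost surely for every problem and for every measurable rule that selects request $k$ from $M_0,\dots,M_{k-1}$.
\end{definition}

Validity for every rule means that the generator is a self-contained oracle. Its guarantee rests on its own samples and does not depend on how the requests were produced. This is so for batch sampling, and the oracles of \cite{JSX1,JSX2,SX1} are specified in this way. We condition only on the past models, as \cite{CS} does. Conditioning also on the past samples is a stronger requirement, so our lower bounds cover that version too.

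Let $\Delta$ be an upper bound on $f(x^0)-\inf f$, and put
\begin{equation}\label{Tb}
T=\Delta\,\epsilon^{-(q+1)/q},\qquad b=\min\big\{N^{2q/(2q+1)},\,V^2/\epsilon^2\big\}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $q,p,L$, the constants in the accuracy conditions and, where Algorithm \ref{alg} is concerned, its parameters. They never depend on $N,V,n,\Delta$ or $\epsilon$. Our main lower bounds hold in the range
\begin{equation}\label{range}
C\le b\le (T/C)^{2q},
\end{equation}
which contains all sufficiently small $\epsilon$ once $N$ is large enough.

We fix two $C^\infty$ functions on $\RR$. The function $\Psi$ is nondecreasing, vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\phi$ has support in $(-2,2)$ and satisfies $\phi(t)=t$ on $[-1,1]$.

\subsection{Bounding the number of samples}

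Let $f$ be smooth and bounded below. Let $\psi_1,\dots,\psi_J$ be smooth bounded functions with pairwise disjoint closed supports, and suppose that everywhere
\begin{equation}\label{bumps}
\|\nabla^{q+1}f\|\le L/2,\qquad \|\nabla^{q+1}\psi_j\|\le L/2,\qquad\|\nabla\psi_j\|\le V.
\end{equation}
Every sign matrix $z\in\{-1,1\}^{N\times J}$ then defines a problem with components
\[
f_i=f+\sum_{j=1}^J z_{ij}\psi_j .
\]
Under the law $P$, the columns of $z$ are independent and uniform among sign vectors with mean zero, so the objective is $f$. Let $\beta\in(0,1/4]$ be an integer multiple of $2/N$. The law $Q_{j,\beta}$ differs from $P$ only in that column $j$ has mean $\beta$, so the objective is $f+\beta\psi_j$.

Fix a generator, and a rule that chooses the requests and the time to stop from the models. The same rule is used under both laws. Let $S_j$ be the number of distinct components that are sampled in the support of $\psi_j$ during the run. The total number of samples is at least $\sum_jS_j$.

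The next lemma is a change-of-measure inequality of the kind used in sequential testing \cite{KCG}, adapted to sampling without replacement. Biased signs were used for finite-sum lower bounds in \cite{Arj}.

\begin{lemma}\label{lem:info}
Let $E$ be an event determined by the models of the run. If $Q_{j,\beta}(E)\le e^{-\Lambda}$ with $\Lambda>0$, then
\[
\EE_P S_j\ge\frac{\Lambda P(E)-\log2}{5\beta^2+4\Lambda/N}.
\]
\end{lemma}

\begin{proof}
Write $Q=Q_{j,\beta}$. List the signs $z_{ij}$ as $Y_1,Y_2,\dots$ in the order in which the indices $i$ are first sampled in the support of $\psi_j$, followed by the unused signs. Let $\mathcal G_t$ be generated by the random seed of the generator, the other columns, and $Y_1,\dots,Y_t$. The two laws agree on $\mathcal G_0$. Under each of them, by exchangeability, the $Y_t$ are drawn without replacement from an urn. Samples outside the support of $\psi_j$ do not depend on column $j$, so $S_j$ is a stopping time for $(\mathcal G_t)$.

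Put $t_0=\lceil N/4\rceil$. For $t<t_0$, let $u$ and $v$ be the conditional probabilities of $Y_{t+1}=1$ given $\mathcal G_t$ under $P$ and $Q$. Since $t<N/4$ and $\beta\le1/4$,
\[
|u-v|=\frac{\beta N}{2(N-t)}\le\frac{2\beta}3,\qquad \frac14\le v\le\frac78 .
\]
The relative entropy of this draw is at most $(u-v)^2/(v(1-v))\le5\beta^2$. By the chain rule, the relative entropy $H$ of $P$ with respect to $Q$ on $\mathcal G_{S_j\wedge t_0}$ is at most $5\beta^2\EE_PS_j$.

The event $E'=E\cap\{S_j<t_0\}$ belongs to this $\sigma$-algebra. We apply the entropy inequality $\EE_P\log Z\le H+\log\EE_QZ$ to $Z=1+e^\Lambda\mathbf 1_{E'}$ and obtain
\[
\Lambda P(E')\le5\beta^2\EE_PS_j+\log2 .
\]
Markov's inequality gives $P(E')\ge P(E)-4\EE_PS_j/N$, and the claim follows.
\end{proof}

We will use the lemma in the following form. If $m$ exceeds a sufficiently large constant and $m^{2q+1}\le N$, then
\begin{equation}\label{use}
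\beta\le Cm^{-q},\quad P(E)\ge\tfrac12,\quad Q_{j,\beta}(E)\le e^{-cm}
\qquad\Longrightarrow\qquad \EE_PS_j\ge c\,m^{2q+1}.
\end{equation}
For such $m$ and any fixed $C'>0$, the interval $[C'm^{-q},2C'm^{-q}]$ contains an admissible value of $\beta$.

\section{The line-search and cubic regularization algorithms}\label{sec:cs}

We state Algorithms 3.1 and 4.1 of \cite{CS} together. For ARC, $\alpha_k$ is the reciprocal of the regularization parameter.

\begin{algorithm}[line search, $q=1$, and ARC, $q=2$]\label{alg}
Fix $\gamma,\theta\in(0,1)$, $0<\alpha_0<\alpha_{\max}$ and $x^0$. For $k=0,1,\dots$:
\begin{description}
\item[1. Model and step.] Send the request $(x^k,\alpha_k)$ and receive a model. If $q=1$, set $s^k=-\alpha_kg^k$ and $d_k=\alpha_k\|g^k\|^2$. If $q=2$, compute by a fixed measurable rule a step $s=s^k$, nonzero unless $g^k=0$, such that
\begin{equation}\label{step}
-s^Tg^k=s^TB^ks+\|s\|^3/\alpha_k\ge0,
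\end{equation}
and set $d_k=-s^Tg^k-\frac12s^TB^ks-\|s\|^3/(3\alpha_k)$.
\item[2. Successful iteration.] If $f(x^k)-f(x^k+s^k)\ge\theta d_k$, set $x^{k+1}=x^k+s^k$ and $\alpha_{k+1}=\min\{\alpha_{\max},\alpha_k/\gamma\}$.
\item[3. Unsuccessful iteration.] Otherwise keep $x^{k+1}=x^k$ and set $\alpha_{k+1}=\gamma\alpha_k$.
\end{description}
\end{algorithm}

The ARC step of \cite{CS} also satisfies a termination criterion, which we do not need. The values of $f$ in Step 2 are exact, and we do not charge for them. The model is accurate, and the iteration is called \emph{true}, if
\begin{equation}\label{true}
\|g^k-\nabla f(x^k)\|\le\kappa\|s^k\|^q
\end{equation}
and, for $q=2$, also $\|(B^k-\nabla^2f(x^k))s^k\|\le\kappa_H\|s^k\|^2$.

Let $K_\epsilon$ be the index of the first iterate that meets the stopping criterion. Let $W_\epsilon$ be the number of samples drawn in the iterations $k<K_\epsilon$, with $W_\epsilon=\infty$ if $K_\epsilon=\infty$. Throughout this section $p>1/2$ and $n=1$.

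\subsection{Analysis of the stochastic process}

The tolerance in \eqref{true} depends on the model, so a generator can sometimes make an iteration true just by proposing a very long step. We therefore work with the successful iterations, on which both the step and the model gradient are controlled.

\begin{lemma}\label{lem:step}
If $f:\RR\to\RR$ is convex and iteration $k$ is successful, then
\[
|g^k|\le6|f'(x^k)|/\theta,\qquad |s^k|^q\le6\alpha_k|f'(x^k)|/\theta .
\]
\end{lemma}

\begin{proof}
If $s^k=0$, then $g^k=0$. Otherwise, convexity gives $\theta d_k\le|f'(x^k)||s^k|$. For $q=1$ we have $d_k=|g^k||s^k|=|s^k|^2/\alpha_k$. For $q=2$, \eqref{step} gives $d_k=\frac12|g^k||s^k|+|s^k|^3/(6\alpha_k)$. Dividing by $|s^k|$ yields both bounds.
\end{proof}

The next lemma reverses the random walk argument of \cite{CS}. When successes are less likely than failures, the step size collapses and the algorithm is unlikely to travel far. Put $a_k=(\alpha_k/\alpha_{\max})^{1/q}\in(0,1]$.

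\begin{lemma}\label{lem:walk}
There is $\lambda>0$, depending only on $p,\gamma,q$, with the following property. Let $k_0\le k_1$ be stopping times. Suppose that every iteration $k_0\le k<k_1$ is successful with probability at most $1-p$, conditioned on the past models. Then the sum of $a_k$ over the successful iterations in this range reaches $t$ with probability at most $2e^{-\lambda t}$.
\end{lemma}

\begin{proof}
Since $p>1/2$, there is $\nu\in(0,1]$ such that $\xi=\gamma^{\nu/q}$ satisfies $\varrho:=(1-p)/\xi+p\xi<1$. Set $\lambda=\gamma(1-\varrho)/4$. Let $\Sigma_k$ be the sum accumulated before iteration $k$, and put $Z_k=e^{\lambda\Sigma_k}(1+a_k^\nu)$.

After a failure, $e^{-\lambda\Sigma_k}Z_{k+1}$ equals $1+\xi a_k^\nu$. After a success it is at most
\[
e^{\lambda a_k}(1+a_k^\nu/\xi)\le1+a_k^\nu/\xi+4\lambda a_k^\nu/\gamma,
\]
because $e^{\lambda a_k}-1\le2\lambda a_k^\nu$ and $1+a_k^\nu/\xi\le2/\gamma$. The second bound is the larger one. The conditional expectation is therefore at most $1+(\varrho+4\lambda/\gamma)a_k^\nu=1+a_k^\nu$. Thus $Z_k$ is a nonnegative supermartingale between $k_0$ and $k_1$, and $Z_{k_0}\le2$. The maximal inequality completes the proof.
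\end{proof}

Fix an integer $m$. A \emph{window of slope $G$} is an interval $(v-2mh,v+2mh)$ on which $|f'|\le G$, where
\[
h=(6\alpha_{\max}G/\theta)^{1/q}.
\]
A run \emph{crosses} the window if one iterate lies within $mh/2$ of $v$, and a later iterate with index at most $K_\epsilon$ lies farther than $mh$ from $v$.

\begin{lemma}\label{lem:window}
Let $f:\RR\to\RR$ be smooth, convex and bounded below, with $|f^{(q+1)}|\le L/2$. Suppose that every terminating run crosses each of $J$ given disjoint windows, of slopes $G_1,\dots,G_J$. Suppose also that $m\ge C$, $m^{2q+1}\le N$ and $Cm^qG_j\le V$ for all $j$. Then for every $p$-valid generator there is a problem with objective $f$ on which $\EE W_\epsilon\ge cJm^{2q+1}$.
\end{lemma}

\begin{proof}
For the window with center $v_j$ and parameter $h_j$, put
\[
\psi_j(x)=c_0L(mh_j)^{q+1}\phi\Big(\frac{x-v_j}{mh_j}\Big).
\]
For a small absolute constant $c_0$, \eqref{bumps} holds. On the core $|x-v_j|\le mh_j$ of the window we have $\psi_j'=6c_0L\alpha_{\max}m^qG_j/\theta$. Hence there is an admissible $\beta\le Cm^{-q}$ such that
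\begin{equation}\label{shift}
\beta\psi_j'\ge8(1+\kappa\alpha_{\max})G_j/\theta\quad\text{on the core.}
\end{equation}

Under both $P$ and $Q_{j,\beta}$, let the requests be produced by Algorithm \ref{alg} using the fixed function $f$ in Step 2 and in the stopping criterion. This is a rule of the kind allowed in Definition \ref{def:gen}. Under $P$ it is the actual algorithm. Let $E$ be the event that window $j$ is crossed. We may assume $P(E)=1$, since otherwise $\EE_PW_\epsilon=\infty$.

Under $Q_{j,\beta}$, accuracy refers to $\tilde f=f+\beta\psi_j$. Consider a successful iteration with $x^k$ in the core. By Lemma \ref{lem:step} and \eqref{shift},
\[
|g^k|+\kappa|s^k|^q\le6(1+\kappa\alpha_{\max})G_j/\theta<|\tilde f'(x^k)|,
\]
so the model is not accurate for $\tilde f$. By validity, an iteration in the core is successful with conditional probability at most $1-p$.

Let $k_0$ be the first time that an iterate is within $mh_j/2$ of $v_j$. Let $k_1$ be the first subsequent time that the run leaves the core or stops. Accepted steps in the core have length at most $a_kh_j$, so on $E$ the sum in Lemma \ref{lem:walk} reaches $m/2$. Hence $Q_{j,\beta}(E)\le2e^{-\lambda m/2}$, and \eqref{use} gives $\EE_PS_j\ge cm^{2q+1}$. We sum over $j$ and choose a matrix $z$ in the support of $P$ whose expected cost is at least the average.
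\end{proof}

\subsection{Reaching a small gradient}

\begin{theorem}\label{thm:cs}
Let $q\in\{1,2\}$ and $p>1/2$. Fix the parameters of Algorithm \ref{alg}, and assume \eqref{range}. For every $p$-valid generator there are a one-dimensional problem and a starting point with $f(x^0)-\inf f\le\Delta$ such that the number of samples drawn until $|f'(x^k)|\le\epsilon$ satisfies
\[
\EE W_\epsilon\ \ge\ c\,\min\Big\{N^{\frac{2q}{2q+1}},\frac{V^2}{\epsilon^2}\Big\}\,\frac{\Delta}{\epsilon^{(q+1)/q}} .
\]
\end{theorem}

\begin{proof}
Put $G=2\epsilon$ and $D=\Delta/G$, and define an even convex function by
\begin{equation}\label{ramp}
f(0)=0,\qquad f'(x)=G\,\mathrm{sign}(x)\,\Psi(2|x|/D).
\end{equation}
Start at $x^0=D$. Then $f(x^0)-\inf f\le\Delta$, and $|f^{(q+1)}|\le CG/D^q\le L/2$ because $T$ is large.

Let $m=\lfloor c_1b^{1/(2q)}\rfloor$, with $c_1$ small enough that $m^{2q+1}\le N$ and $Cm^qG\le V$. Since $D/h$ is a constant multiple of $T$, \eqref{range} implies that $m$ and $D/(mh)$ are both large. Thus $(3D/4,D)$ contains $J\ge cT/m$ disjoint windows of slope $G$.

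A terminating run ends to the left of $3D/4$, and its accepted steps have length at most $h$ by Lemma \ref{lem:step}. It therefore crosses every window. Lemma \ref{lem:window} gives $\EE W_\epsilon\ge cTm^{2q}\ge cbT$.
\end{proof}

\begin{remark}
For fixed $V$ and $N\ge(V/\epsilon)^{(2q+1)/q}$, the bound has order $\epsilon^{-4}$ for the line search and $\epsilon^{-7/2}$ for ARC. This is the cost of a fresh batch of $V^2/\epsilon^2$ gradients at each of $T$ iterations. In this regime, reusing samples cannot reduce the order below that cost.
\end{remark}

\subsection{The convex and strongly convex cases}

The other two iteration bounds of \cite{CS} carry the same factor. Here the stopping criterion is $f(x^k)-\inf f\le\epsilon$. As in \cite{CS}, convexity is assumed of $f$ only.

\begin{theorem}\label{thm:cvx}
Let $q=1$ and $p>1/2$. Fix the parameters of Algorithm \ref{alg} and a $p$-valid generator.
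\begin{enumerate}
\item[(i)] Let $b'=\min\{N^{2/3},V^2D^2/\epsilon^2\}$ satisfy $C\le b'\le(D^2/(C\epsilon))^2$. There is a one-dimensional problem with convex objective, whose initial level set lies within distance $D$ of a minimizer, such that $\EE W_\epsilon\ge c\,b'D^2/\epsilon$.
\item[(ii)] Let $V=\infty$, $N\ge C$, $1/\mu\ge CN^{1/3}$ and $\Delta\ge4\epsilon$. There is a one-dimensional problem with $\mu$-strongly convex objective and initial gap $\Delta$ such that $\EE W_\epsilon\ge c\,N^{2/3}\mu^{-1}\log(\Delta/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use \eqref{ramp} with $G=4\epsilon/D$ and $x^0=D$. Then $f>\epsilon$ to the right of $3D/4$, and the previous proof applies with $b'$ and $D^2/\epsilon$ in place of $b$ and $T$.

For (ii), take $f(x)=\mu x^2/2$, $x^0=\sqrt{2\Delta/\mu}$ and $m=\lfloor N^{1/3}\rfloor$. Consider the intervals $(R/2,R)$ with $R=2^{-i}x^0$ and $0\le i<\lfloor\frac12\log_2(\Delta/\epsilon)\rfloor$. Each contains at least $c/(m\mu)$ disjoint windows of slope $2\mu R$, and a terminating run ends to the left of all of them. By Lemma \ref{lem:step} and the bound on $\mu$, an accepted step from $x>0$ has length at most $x/2$. A step that lands below $R$ therefore starts below $2R$ and has length at most the corresponding $h$. Thus every window is crossed, and Lemma \ref{lem:window} applies.
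\end{proof}

\section{Arbitrary algorithms based on probabilistic models}\label{sec:all}

Theorem \ref{thm:cs} leaves open whether longer steps, momentum or another schedule of tolerances would help. We now allow any \emph{driver}. This is a possibly randomized algorithm that knows all parameters, starts from $x^0=0$, and makes queries of two kinds. It may ask for the exact value of $f$ at any point. It may also request a model at any point $x$, with a radius $\delta\ge0$ and, if $q=1$, a relative tolerance $\eta\in[0,\bar\eta]$, where $\bar\eta<1$ is fixed. The model is accurate if
\begin{equation}\label{full}
\begin{aligned}
&\|g-\nabla f(x)\|\le\max\{\kappa\delta,\eta\|g\|\}&&(q=1),\\
&\|g-\nabla f(x)\|\le\kappa\delta^2\ \text{ and }\ \|B-\nabla^2f(x)\|\le\kappa_H\delta&&(q=2).
\end{aligned}
\end{equation}
This covers the fully linear and fully quadratic models of \cite[Definition 5.1]{CS}. It also covers the line-search condition \eqref{true} when $\kappa\alpha_{\max}<1$.

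\begin{definition}[guaranteed cost]
Given a problem and a generator, the \emph{price} of a fixed sequence of requests is the expected number of samples that the generator draws to answer it. Run the driver until its first query at an $\epsilon$-stationary point. The cost of the run is the number of queries plus the price of its requests, and is infinite if no such query occurs. The \emph{guaranteed cost} of the driver and generator is the supremum of the expected cost over all problems with $f(0)-\inf f\le\Delta$ and all ways of supplying the driver with models that satisfy \eqref{cond}.
\end{definition}

An analysis bounds this quantity when it controls the run through \eqref{cond} alone and then adds up the costs of the requests, as in \cite{JSX2}. Some convention of this kind is necessary for arbitrary drivers. Otherwise the generator could solve the problem privately and encode the solution in the error of one model.

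\subsection{A chain with well-separated blocks}

We modify the chain of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. In their function, $m$ coordinates can be discovered within distance $O(\sqrt m)$, which is too little for our argument. We insert long coordinates $t_j$, which force the driver to move a distance of order $m$ for every $m$ discoveries.

Let $\Phi:\RR\to[0,4]$ be smooth and nondecreasing, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Put $\omega(t)=\int_0^{-t}\Psi$. The variables are ordered as
\[
t_1,\ y_{1,1},\dots,y_{1,2m},\ t_2,\ y_{2,1},\ \dots,\ t_J,\ y_{J,1},\dots,y_{J,2m},\ w .
\]
With $\tau_j=t_j/m$ and the convention $y_{j,0}=y_{0,i}=1$, define
\[
F=\sum_{j=1}^J\Big\{\sum_{i=1}^m\big[\omega(\tau_j)-\Psi(y_{j-1,m+i})\Phi(\tau_j)\big]
+\sum_{i=1}^{2m}\big[\omega(y_{j,i})-\Psi(\tau_j)\Psi(y_{j,i-1})\Phi(y_{j,i})\big]\Big\}.
\]
The variable $w$ does not appear in $F$. It will carry the differences between the components.

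Let $d$ be the number of variables. Choose $d$ mutually orthogonal subspaces of $\RR^n$, each of dimension $n_0$, and a unit vector $u_a$ in the $a$th subspace. We regard the $a$th variable as the function $u_a^Tx$. For a large absolute constant $C_0$, put $R=C_0m^2J$ and
\[
\hat f(x)=\big(1-\Psi(\|x\|/R)\big)F+\frac{\|x\|^2}{20m}.
\]

\begin{lemma}\label{lem:chain}
The second and third derivatives of $\hat f$ are bounded by an absolute constant $C_1$, and $\hat f(0)-\inf\hat f\le12mJ$. If $\|x\|\ge R/2$ or $y_{J,2m}<1$, then $\|\nabla\hat f(x)\|\ge9/10$.
\end{lemma}

\begin{proof}
Each bracket in $F$ has bounded derivatives and involves at most three of the variables $\tau_j,y_{j,i}$. Each $y_{j,i}$ occurs in at most three brackets, and each $\tau_j$ in $3m$. For $r=2,3$ and a direction $v$, it follows that
\[
|\nabla^rF[v,\dots,v]|\le C\Big(\sum_{j,i}|v_{y_{j,i}}|^r+m^{1-r}\sum_j|v_{t_j}|^r\Big)\le C\|v\|^r .
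\]
Also $\|\nabla F\|\le CmJ$, and $|F|\le CmJR$ for $\|x\|\le R$. The $r$th derivative of the cutoff is $O(R^{-r})$, uniformly in the dimension. By the product rule, the first summand of $\hat f$ has bounded second and third derivatives, and gradient of norm at most $CmJ$. The bound on the gap follows from $F(0)\le0$ and $F\ge-12mJ$.

If $\|x\|\ge R/2$, then $\|\nabla\hat f\|\ge R/(20m)-CmJ\ge1$ for large $C_0$. Otherwise the cutoff is constant near $x$. Take the first of $\tau_1,y_{1,1},\dots,y_{J,2m}$ that is less than $1$, and let $a$ be its index. Every bracket is nonincreasing in every variable, all earlier $\Psi$ factors equal $1$, and $\omega'-\Phi'\le-1$ on $(-\infty,1]$. Hence $\partial_aF\le-1$. Since $u_a^Tx<m$, we obtain $u_a^T\nabla\hat f\le-9/10$.
\end{proof}

For a small absolute constant $c_2$, define
\[
\hat\psi_j=c_2m^{q+1}\phi(w/m)\,\Psi(2\tau_j)\,\big[1-\Psi\big(8\|(\tau_{j+1},\dots,\tau_J)\|\big)\big].
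\]
On the support of $\hat\psi_j$ we have $\tau_j\ge1/4$ and $|\tau_{j'}|\le1/8$ for $j'>j$, so the supports are disjoint. The $r$th derivative of $\hat\psi_j$ is $O(c_2m^{q+1-r})$. We rescale by setting
\[
\ell=(4C_1\epsilon/L)^{1/q},\qquad f(x)=2\epsilon\ell\,\hat f(x/\ell),\qquad\psi_j(x)=2\epsilon\ell\,\hat\psi_j(x/\ell),
\]
and take $m=\lfloor c_1b^{1/(2q)}\rfloor$ and $J=\lfloor\Delta/(24\epsilon\ell m)\rfloor$. For small $c_1$, \eqref{bumps} holds and $m^{2q+1}\le N$. Moreover $f(0)-\inf f\le\Delta$. Under \eqref{range}, $m$ is large and $J\ge cT/m$. In what follows, the position of a query always refers to its rescaled point.

\subsection{Accurate models that reveal little}

We answer the driver in $J$ phases. In phase $j$ we keep a counter $i\in\{1,\dots,m\}$, which starts at $1$. The variable $y_{j,i}$ and all later variables, including $w$, are called \emph{hidden}. Given a request, let $M^\circ$ consist of the derivatives of $f$ computed after deleting from $\hat f$ the single term
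\begin{equation}\label{term}
-\big(1-\Psi(\|x\|/R)\big)\Psi(\tau_j)\Psi(y_{j,i-1})\Phi(y_{j,i}).
\end{equation}
If $M^\circ$ is accurate, we return it. Otherwise we return the exact derivatives, call the request \emph{charged}, and advance the counter. A phase ends after $m$ charged requests. After phase $J$ all answers are exact. Every model supplied in this way is accurate.

Call a query at $x$ \emph{blind} if $\|x\|\ge R$ or the vector of hidden variables at $x$ has norm at most $1/20$. By Lemma \ref{lem:chain}, a blind query made during the phases is not $\epsilon$-stationary. As in \cite{WS,CDHS}, random directions keep the queries blind.

\begin{lemma}\label{lem:blind}
Let the $u_a$ be independent and uniform on their spheres, and let $n_0\ge800dR^2K$. With probability at least $1/2$, all those among the first $K$ queries that are made during the phases are blind.
\end{lemma}

\begin{proof}
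Consider a blind query with $\|x\|<R$. Near $x$, every term of $F$ that involves a hidden variable vanishes, except the one in \eqref{term}. Thus $M^\circ$ does not involve the hidden directions. The value of \eqref{term} and the norms of its derivatives depend only on $\|x\|$ and its three variables. A charged answer involves the direction of $y_{j,i}$, which then stops being hidden. At queries with $\|x\|\ge R$ the answer involves no direction at all. Consequently, while the queries are blind and variable $a$ remains hidden, the answers depend on $u_a$ only through the numbers $u_a^Tx$ at the queried points.

Fix $a$, and condition on the seed of the driver and on the other directions. The queries made while $a$ is hidden, up to and including the first one that is not blind, can then be generated by adaptive linear measurements of $u_a$. Keep the first $K$ measurement vectors, orthonormalize them within the $a$th subspace, and complete them to $K$ vectors if necessary. By rotational invariance, the outcomes are distributed as $K$ coordinates of a uniform unit vector. The projection $\Pi_a$ onto their span therefore satisfies $\EE\|\Pi_au_a\|^2=K/n_0$.

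If the conclusion fails, the first query that is not blind gives $1/400<R^2\sum_a\|\Pi_au_a\|^2$. By Markov's inequality, this has probability at most $400R^2dK/n_0\le1/2$.
\end{proof}

\begin{lemma}\label{lem:charged}
There are a constant $C_2$ and an integer constant $A\ge2$ with the following property. Let $\beta_0\ge C_2m^{-q}$. For a blind charged request of phase $j$, no model is accurate for two of the objectives $f+A^l\beta_0\psi_j$, $l=1,2,\dots$.
\end{lemma}

\begin{proof}
The derivatives of \eqref{term} vanish if $\|x\|\ge R$ or $\tau_j\le1/2$. A charged request therefore has $\|x\|<R$ and $\tau_j>1/2$. Since it is blind, $\hat\psi_j=c_2m^qw$ near the point, and so $\|\nabla\psi_j\|=2c_2\epsilon m^q$ there.

The errors in the gradient and Hessian of $M^\circ$ are at most $C\epsilon$ and $C\epsilon/\ell$. As $M^\circ$ is not accurate, \eqref{full} gives $\kappa\delta^q\le C\epsilon$. For $q=1$ it also gives $\eta\|g^\circ\|\le C\epsilon$, and hence $\eta\|\nabla f\|\le C\epsilon$. It follows that a model that is accurate for an objective $\tilde f$ satisfies
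\[
\|g-\nabla\tilde f\|\le C_3\epsilon+\bar\eta e,\qquad\text{where } e=\|g-\nabla f\|.
\]
Take $C_2=C_3/c_2$ and $\tilde f=f+A^l\beta_0\psi_j$. Then $r_l=\|\nabla\tilde f-\nabla f\|\ge2C_3\epsilon$, so $|e-r_l|\le r_l/2+\bar\eta e$. Thus
\[
\frac{r_l}4\le e\le\frac{3r_l}{2(1-\bar\eta)}.
\]
Since $r_{l+1}=Ar_l$, these intervals are disjoint for $A=\lceil7/(1-\bar\eta)\rceil$.
\end{proof}

\subsection{Final bound on the guaranteed cost}

\begin{theorem}\label{thm:all}
Let $q\in\{1,2\}$ and $p\in(0,1)$. Assume \eqref{range} and $n\ge CT^{11}$. For the accuracy condition \eqref{full}, every randomized driver, combined with any $p$-valid generator, has guaranteed cost at least
\[
c\,\min\Big\{N^{\frac{2q}{2q+1}},\frac{V^2}{\epsilon^2}\Big\}\,\frac{\Delta}{\epsilon^{(q+1)/q}} .
\]
\end{theorem}

\begin{proof}
Let $K=\lceil bT\rceil$. We have $d\le CT$, $R\le CT^2$ and $K\le CT^5$, so the dimension suffices for Lemma \ref{lem:blind}. Fix directions for which its conclusion holds with probability at least $1/2$ over the seed of the driver, and consider such a seed. The sequence of queries is now fixed and does not depend on $z$. Either the cost of the run is at least $K$, or all $J$ phases are completed, with blind queries only, before an $\epsilon$-stationary point is queried.

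In the second case, feed the sequence of requests to the generator and fix a phase $j$. Choose an admissible $\beta_0\in[C_2m^{-q},2C_2m^{-q}]$, and put $\beta_l=A^l\beta_0$ for $1\le l\le\lceil4/p\rceil$. These values are admissible for large $m$. Let $X_l$ count the charged requests of phase $j$ at which the generator's model is accurate for $f+\beta_l\psi_j$.

By Lemma \ref{lem:charged}, $\sum_lX_l\le m$. Some $l$ therefore has $\EE_PX_l\le pm/4$, and the event $E=\{X_l\le pm/2\}$ has $P(E)\ge1/2$. Under $Q_{j,\beta_l}$, validity implies that $X_l$ stochastically dominates a binomial variable with parameters $m$ and $p$. Chernoff's bound gives $Q_{j,\beta_l}(E)\le e^{-pm/8}$, and \eqref{use} gives $\EE_PS_j\ge cm^{2q+1}$.

Summing over $j$, the price averaged over $z$ is at least $cJm^{2q+1}\ge cbT$. Finally, we average over the seed and choose a matrix $z$ whose expected cost is at least the average.
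\end{proof}

\section{Random models that attain the bounds}\label{sec:upper}

Throughout this section $T\ge1$. The generators below satisfy \eqref{cond} even when we condition on all earlier samples.

\subsection{Models based on snapshots}

We use the estimators of \cite{JZ} for $q=1$ and of \cite{ZXG} for $q=2$. Fix a radius $\rho$. At the first request, and whenever the requested point $x$ is farther than $\rho$ from the current snapshot, the generator makes $x$ the new snapshot and samples all $N$ components there. Let $\mathcal T_i$ be the Taylor polynomial of degree $q$ of $f_i$ at the snapshot. The model consists of the derivatives at $x$ of
\begin{equation}\label{svrg}
\frac1N\sum_{i=1}^N\mathcal T_i+\frac1{\hat b}\sum_{i\in I}(f_i-\mathcal T_i),
\end{equation}
where $I$ is a fresh list of $\hat b$ independent uniform indices. If $\hat b\ge N$, exact derivatives are returned instead.

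By Chebyshev's inequality, the gradient error exceeds $r$ with probability at most $L^2\rho^{2q}/(\hat br^2)$. For $q=2$ the sampled Hessians have norm at most $L\rho$. By the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}, the Hessian error then exceeds $r$ with probability at most $2n\exp(-\hat br^2/(32L^2\rho^2))$.

The exponents in the next theorem are those of \cite{Reddi,AZH,ZXG}. We include the short proof to show that they are achieved in the cost measure of Theorem \ref{thm:all}.

\begin{theorem}\label{thm:match}
Let $q\in\{1,2\}$ and $p\in(0,1)$. If $q=2$, assume $\log n\le N^{2/5}$. For the accuracy condition \eqref{full}, there are a driver and a $p$-valid generator with guaranteed cost at most $C(N+N^{2q/(2q+1)}T)$.
\end{theorem}

\begin{proof}
Put $\sigma=3(1+\kappa+\kappa_H+L)$ and $\delta=(\epsilon/(2\sigma))^{1/q}$, with $\kappa_H=0$, $B=0$ and $\eta=0$ if $q=1$. At each iteration the driver requests a model of radius $\delta$ and computes a global minimizer $s$ of
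\[
g^Ts+\tfrac12s^TBs+\tfrac{\sigma}{q+1}\|s\|^{q+1}.
\]
It queries $f(x+s)$ and accepts the step if $f(x)-f(x+s)\ge\|s\|^{q+1}$.

Suppose that the model is accurate. If $\|s\|<\delta$, the identity $\|g+Bs\|=\sigma\|s\|^q$ gives $\|\nabla f(x+s)\|\le(\sigma+\kappa+\kappa_H+L)\delta^q\le\epsilon$, and the run ends. If $\|s\|\ge\delta$, then, since the minimum value is nonpositive,
\[
f(x+s)-f(x)\le(-\sigma/3+\kappa+\kappa_H+L)\|s\|^{q+1}=-\|s\|^{q+1}.
\]
There are thus at most $1+\Delta/\delta^{q+1}$ accurate models, and the expected number of iterations is at most $CT$. Since $\|s\|\le\delta+\|s\|^{q+1}/\delta^q$, the path of the iterates has expected length at most $CT\delta$.

Take $\rho=N^{1/(2q+1)}\delta$. The expected number of snapshots is at most $1+CTN^{-1/(2q+1)}$. For a request of radius $\delta'$, use $\hat b=\lceil C(\rho/\delta')^{2q}\rceil$, increased by $\lceil C(\rho/\delta')^2\log(2n)\rceil$ if $q=2$. This generator is $p$-valid, and $\hat b\le CN^{2q/(2q+1)}$ when $\delta'=\delta$.
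\end{proof}

For $V=\infty$, \eqref{range} implies $N\le bT$, so this matches Theorem \ref{thm:all} whenever both conditions on $n$ hold. For $q=1$, the same driver with plain batches of size $CV^2/\epsilon^2$ matches the other term of the minimum.

We now turn to the line search itself. Let $q=1$ and $p>1/2$, and let $K_\epsilon$ refer to the criterion $\|\nabla f(x^k)\|\le\epsilon$. We use two results of \cite[Lemma 3.1 and Theorem 3.1]{CS}. A true iteration with $\alpha_k\le\bar\alpha=(1-\theta)/(L/2+\kappa)$ is successful, and \eqref{cond} implies $\EE K_\epsilon\le CT$. Put $\underline\alpha=\min\{\alpha_0,\gamma\bar\alpha\}$. The first result and the acceptance test give
\begin{equation}\label{facts}
\alpha_{k+1}\ge\min\{\alpha_k/\gamma,\underline\alpha\}\ \text{ if iteration $k$ is true},\qquad
\sum_k\|x^{k+1}-x^k\|^2\le\frac{\alpha_{\max}\Delta}{\theta}.
\end{equation}

\begin{theorem}\label{thm:ls}
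For $p\in(1/2,1)$ and Algorithm \ref{alg} with $q=1$, there is a $p$-valid generator with $\EE W_\epsilon\le C(N+N^{2/3}T)$ on every problem with initial gap at most $\Delta$.
\end{theorem}

\begin{proof}
Take $\rho=N^{1/3}\epsilon$ and $\pi_0=\min\{1-p,\gamma^2(1-\gamma^2)/2\}$. Given a request $(x,\alpha)$, put $r=\kappa\alpha\epsilon/(1+\kappa\alpha_{\max})$. In rounds $t=1,2,\dots$, compute $g$ from \eqref{svrg} with $\hat b_t=\lceil2^tL^2\rho^2/(\pi_0r^2)\rceil$. Return $g$ as soon as $\kappa\alpha\|g\|\ge r$ or $\hat b_t\ge N$.

The error in round $t$ exceeds $r$ with probability at most $\pi_02^{-t}$. The returned model is therefore true with probability at least $1-\pi_0$. If $\|\nabla f(x)\|>\epsilon$, any round with error at most $r$ is the last, because then $\kappa\alpha\|g\|\ge\kappa\alpha\epsilon-\kappa\alpha_{\max}r=r$. The expected cost of the rounds is thus at most
\[
\sum_t\hat b_t\prod_{i<t}\pi_02^{-i}\le CN^{2/3}\alpha^{-2}.
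\]

Put $U_k=\max\{1,\underline\alpha/\alpha_k\}^2$. We always have $U_{k+1}\le U_k/\gamma^2$, and \eqref{facts} gives $U_{k+1}\le\max\{1,\gamma^2U_k\}$ on true iterations. The conditional expectation of $U_{k+1}$ is therefore at most $1+\frac12(1+\gamma^2)U_k$. Summing over $k<K_\epsilon\wedge K$ and letting $K\to\infty$ gives $\EE\sum_{k<K_\epsilon}U_k\le CT$. All rounds together cost at most $CN^{2/3}T$ in expectation.

By \eqref{facts} and $\|s\|\le\epsilon+\|s\|^2/\epsilon$, the expected path length is at most $C\epsilon T$. The snapshots therefore cost at most $N(1+CTN^{-1/3})$ in expectation.
\end{proof}

\subsection{Models checked by one function value}

Algorithm \ref{alg} already computes exact values of $f$, but the generators considered so far do not use them. We now give the generator the value $f(x^k)$ and one further exact value per iteration. It uses them to check the recursive estimator of \cite{SARAH,SPIDER} along a random direction. The check combines the idea of Freivalds' test \cite{Frei} with Gaussian finite differences \cite{NS}.

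\begin{algorithm}[recursive models with a random check]\label{alg:check}
Put $r=\kappa\underline\alpha\epsilon/(1+\kappa\underline\alpha)$, $\tau=(1-p)r/3$ and $\hat b=\lceil\sqrt{N\log(2N)}\rceil$. Return $g^0=\nabla f(x^0)$. For $k\ge1$:
\begin{description}
\item[1. Update.] Draw a fresh list $I$ of $\hat b$ independent uniform indices, and set
\[
v^k=g^{k-1}+\frac1{\hat b}\sum_{i\in I}\big(\nabla f_i(x^k)-\nabla f_i(x^{k-1})\big).
\]
\item[2. Check.] Draw a standard Gaussian vector $\xi$. With $t=\tau/(L\|\xi\|^2)$, compute $D_k=(f(x^k+t\xi)-f(x^k))/t$. Return $g^k=v^k$ if
\begin{equation}\label{checks}
\alpha_k\ge\underline\alpha,\qquad\kappa\underline\alpha\|v^k\|\ge r,\qquad|D_k-\xi^Tv^k|\le2\tau .
\end{equation}
\item[3. Reset.] Otherwise sample all components and return $g^k=\nabla f(x^k)$.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:check}
Let $q=1$ and $p\in(1/2,1)$. The models of Algorithm \ref{alg:check} satisfy \eqref{cond} for the accuracy condition \eqref{true}. On every problem with initial gap at most $\Delta$, the line search with these models uses at most $CT$ exact values of $f$ in expectation, and
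\[
\EE W_\epsilon\le C\big(N+\sqrt{N\log N}\;T\big).
\]
\end{theorem}

\begin{proof}
Write $e_k=v^k-\nabla f(x^k)$. Smoothness gives $|D_k-\xi^T\nabla f(x^k)|\le\tau$. A false model can be returned only if $\|e_k\|>r$ and $|\xi^Te_k|\le3\tau$. Conditioned on everything drawn before $\xi$, this has probability at most $3\tau/r=1-p$. Hence \eqref{cond} holds and $\EE K_\epsilon\le CT$. It remains to count the resets.

Every iteration with $\alpha_k<\underline\alpha$ is a reset, and hence true. By \eqref{facts} and induction, $\alpha_k\ge\gamma\underline\alpha$ for all $k$, and $\alpha_{k+1}\ge\underline\alpha$ after every true iteration.

Divide the iterations $1\le k<K_\epsilon$ into epochs, ending an epoch at each reset. Call an epoch \emph{bad} if it contains an iteration with $\|e_k\|>\zeta:=\tau/\sqrt{2\log(2N)}$. In any other epoch all models are true, as is the model preceding the epoch. The first two conditions in \eqref{checks} then hold throughout, the second because $\|v^k\|\ge\epsilon-r$. A reset in such an epoch requires $\|e_k\|\le\zeta$ and $|\xi^Te_k|>\tau$. This has probability at most $1/N$ at each iteration, so these resets cost at most $\EE K_\epsilon$ samples in expectation.

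To count the bad epochs, put $\hat e_k=g^k-\nabla f(x^k)$. Given the past, $e_k-\hat e_{k-1}$ has mean zero and second moment at most $L^2\|x^k-x^{k-1}\|^2/\hat b$. Let $\chi_k$ indicate that $1\le k<K_\epsilon$ and that no earlier iteration of the current epoch had error greater than $\zeta$. This indicator is determined by the past. The sum
\[
\sum_{k=1}^{K}\chi_k\big(\|e_k\|^2-\|\hat e_{k-1}\|^2\big)
\]
telescopes within each epoch to a nonnegative number. That number exceeds $\zeta^2$ if the epoch has become bad by time $K$. Take expectations, apply \eqref{facts} and let $K\to\infty$. The expected number of bad epochs is at most
\[
\frac{L^2\alpha_{\max}\Delta}{\theta\hat b\zeta^2}\le\frac{CT\log(2N)}{\hat b}.
\]
The expected number of samples is therefore at most $N+C\hat bT+CNT\log(2N)/\hat b$, which is the stated bound.
\end{proof}

\begin{remark}
Values of $f$ are counted separately from samples, as in the rest of the paper. Theorem \ref{thm:check} does not reduce the order of the total work if each value costs $N$ samples. It does show that the restriction to component evaluations in Definition \ref{def:gen} cannot be dropped from the first-order case of Theorem \ref{thm:cs}.
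\end{remark}

\section{Conclusions}

Accuracy conditioned on the past preserves the deterministic order of the number of iterations, but it has a polynomial cost in samples. For valid generators that work from component evaluations, it raises the exponent of $N$ from $1/2$ to $2/3$ for first-order models, and from $3/4$ to $4/5$ for second-order models. The lower bounds apply to the actual cost of the algorithms of \cite{CS} and, in high dimension, to the guaranteed cost of every algorithm that uses \eqref{full}. For the line search, one extra exact function value per iteration restores the exponent $1/2$, up to a logarithmic factor.

Several questions remain. Our matching second-order upper bound uses a fixed regularization parameter, and we have not proved it for adaptive ARC under the step-dependent condition \eqref{true}. Theorem \ref{thm:all} ties the gradient and Hessian tolerances to one radius, and independent tolerances may allow a smaller exponent. Finally, Theorem \ref{thm:cvx} uses nonconvex components, and the cost of \eqref{cond} may be lower when every component is convex.

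\begin{thebibliography}{99}\small
\bibitem{AZH} Z. Allen-Zhu and E. Hazan, Variance reduction for faster non-convex optimization, ICML, 2016.
\bibitem{Arj} Y. Arjevani, Limitations on variance-reduction and acceleration schemes for finite sum optimization, arXiv:1706.01686, 2017.
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, arXiv:1912.02365, 2019.
\bibitem{BSV} A. S. Bandeira, K. Scheinberg and L. N. Vicente, Convergence of trust-region methods based on probabilistic models, SIAM J. Optim., 24 (2014).
\bibitem{BCMS} J. Blanchet, C. Cartis, M. Menickelly and K. Scheinberg, Convergence rate analysis of a stochastic trust-region method via supermartingales, INFORMS J. Optim., 1 (2019).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, arXiv:1710.11606, 2017.
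\bibitem{CS} C. Cartis and K. Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, arXiv:1505.06070, 2015; Math. Program., 169 (2018).
\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin and T. Zhang, SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator, NeurIPS, 2018.
\bibitem{Frei} R. Freivalds, Probabilistic machines can use less running time, IFIP Congress, 1977.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang, Complexity and global rates of trust-region methods based on probabilistic models, IMA J. Numer. Anal., 38 (2018).
\bibitem{JSX1} B. Jin, K. Scheinberg and M. Xie, High probability complexity bounds for adaptive step search based on stochastic oracles, arXiv:2106.06454, 2021.
\bibitem{JSX2} B. Jin, K. Scheinberg and M. Xie, Sample complexity analysis for adaptive optimization algorithms with stochastic oracles, arXiv:2303.06838, 2023.
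\bibitem{JZ} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NIPS, 2013.
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, J. Mach. Learn. Res., 17 (2016).
\bibitem{NS} Yu. Nesterov and V. Spokoiny, Random gradient-free minimization of convex functions, Found. Comput. Math., 17 (2017).
\bibitem{SARAH} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}, SARAH: a novel method for machine learning problems using stochastic recursive gradient, ICML, 2017.
\bibitem{PS} C. Paquette and K. Scheinberg, A stochastic line search method with convergence rate analysis, arXiv:1807.07994, 2018.
\bibitem{PTJ} Y. Peng, Z. Tang and W. Jia, Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045, 2026.
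\bibitem{Reddi} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos and A. Smola, Stochastic variance reduction for nonconvex optimization, ICML, 2016.
\bibitem{SX1} K. Scheinberg and M. Xie, First- and second-order stochastic adaptive regularization with cubics: high probability iteration and sample complexity, arXiv:2308.13161, 2023.
\bibitem{SX2} K. Scheinberg and M. Xie, Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis, arXiv:2511.19411, 2025.
\bibitem{Shen} Z. Shen, P. Zhou, C. Fang and A. Ribeiro, A stochastic trust region method for non-convex minimization, arXiv preprint, 2019.
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 12 (2012).
\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, Matching upper and lower bounds for higher-order nonconvex finite-sum optimization, arXiv:2609.28202, 2026.
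\bibitem{ZXG} D. Zhou, P. Xu and Q. Gu, Stochastic variance-reduced cubic regularized Newton methods, ICML, 2018.
\end{thebibliography}

\end{document}
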